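# Gini Bias: Mode Isolation from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous Gini criterion models kernel K-means with a small bandwidth. The Gini bias theorem of Tang, Ben Ayed, Marin and Boykov [6] says that this criterion is optimized by separating the mode of the data density from everything else. We prove the theorem from one identity: up to a constant, the objective is the mean density with the two cluster weights exchanged. Both the upper bound and its sharpness can be read off this formula. The proof needs no ordering of the clusters, no lemma on ratios, and no limit computation for the large cluster. It applies to arbitrary densities and identifies a hypothesis missing from the original statement. The same identity gives the optimal value for $K$ clusters and shows that every nearly optimal partition isolates the mode.

## 1. Introduction and Motivation

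Kernel K-means, or average association, splits data points $\{I_p\}$ into clusters $S$ and $\bar S$ by minimizing

$$
-\frac{\sum_{p,q\in S}k(I_p,I_q)}{|S|}-\frac{\sum_{p,q\in \bar S}k(I_p,I_q)}{|\bar S|}. \tag{1}
$$

With a narrow kernel $k$, this energy tends to cut off a small dense group of points, as observed by Shi and Malik [5]. Tang et al. [6] explain the effect in two steps. They approximate (1) heuristically by a continuous Gini criterion, and then prove a theorem about the optimum of that criterion. This paper concerns the theorem and makes no use of the approximation.

### 1.1. Continuous Gini criterion

Let $d:\Omega\to[0,\infty)$ be a probability density on a measurable set $\Omega\subseteq\mathbb R^n$. Write

$$
P(S):=\int_S d(x)\,dx,\qquad \mathbf E d:=\int_\Omega d(x)^2\,dx .
$$

Thus $\mathbf Ed$ is the mean value of the density under its own distribution $P$.

A measurable set $S\subset\Omega$ is *admissible* if its weight $w:=P(S)$ satisfies $0<w<1$. Then $S$ and $\bar S:=\Omega\setminus S$ have conditional densities

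$$
d_S(x)=\frac{d(x)\,[x\in S]}{w},\qquad d_{\bar S}(x)=\frac{d(x)\,[x\in\bar S]}{1-w},
$$

where $[\cdot]$ is an indicator. The Gini impurity of a cluster is $G(S):=1-\int d_S^2$. The *Gini criterion* $wG(S)+(1-w)G(\bar S)$ equals $1-L(S)$ for

$$
L(S):=w\int d_S^2+(1-w)\int d_{\bar S}^2 . \tag{2}
$$

The clustering problem is therefore to maximize $L$ over admissible sets.

**Modes and level sets:** Let $M\in(0,\infty]$ be the essential supremum of $d$, and put

$$
A:=\{x: d(x)=M\},\qquad S_t:=\{x:d(x)\ge t\}\quad\text{for } 0<t<M .
$$

By the definition of $M$, we have $d\le M$ almost everywhere and $P(S_t)>0$. For a continuous density on an open set, or on the closure of one, $M=\sup d$ and $A=\arg\max d$. The same is true whenever all level sets below $\sup d$ have positive probability, which [6] needs in order to evaluate $L$ on them.

Usually $A$ has probability zero and is not admissible. As in [6, Proposition 5], optimality of $A$ means that $L(S_t)$ tends to $\sup L$ as $t\uparrow M$.

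### 1.2. Previous proofs of mode isolation

**Histograms:** Breiman [1] showed that the discrete Gini criterion for two clusters is optimized by isolating the most probable bin. Cicalese and Laber [2, Lemma 8] treat the corresponding problem for more clusters.

**Continuous densities:** The result studied here is Theorem 1 of [6], made precise in Proposition 5 of that paper. Its proof writes $L=a+b$, where $a$ and $b$ are the mean values of $d$ in the two clusters. It assumes $b\le a$ without loss of generality and obtains $b\le\mathbf Ed$ from a lemma on ratios, the mediant inequality. Together with $a\le M$, this bounds $L$ from above. Sharpness requires two more computations along the level sets, $a\to M$ and $b\to\mathbf Ed$.

The later journal treatment by Marin et al. [3, Section 2.2] uses the same argument, and we know of no other proof. The representation $L=a+b$, the use of level sets, and the optimal value $\mathbf Ed+M$ are all taken from [6].

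### 1.3. Summary of contributions

We replace the argument above by the identity

$$
L(S)=\mathbf Ed+(1-w)\,a+w\,b . \tag{3}
$$

It follows from the law of total expectation, $\mathbf Ed=wa+(1-w)b$. That law also underlies the mediant step in [6], where it is weakened to an inequality. Keeping the equality makes the remaining steps unnecessary, see Table 1.

| | A. ratio argument [3, 6] | B. exchanged weights (this paper) |
|---|---|---|
| (i) preparation | order the clusters, prove the mediant lemma, deduce $b\le\mathbf Ed$ | identity (3) |
| (ii) upper bound | combine with $a\le M$ | substitute $a,b\le M$ |
| (iii) sharpness | prove $a\to M$, prove $b\to\mathbf Ed$, add the limits | substitute $a\ge t$, $b\ge0$, and let $t\uparrow M$, $w\to0$ |

*Table 1: Two proofs of the Gini bias, both starting from $L=a+b$. The only estimate that proof B uses for the large cluster is $0\le b\le M$.*

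Section 2 states the theorem, without assuming continuity or boundedness. Section 3 uses the identity for $K$ clusters and for a quantitative converse. The proof of the theorem, in Appendix A, is independent of these extensions.

## 2. Gini Bias

**Theorem 1. (Gini Bias)** *Let $d$ be any probability density on $\Omega\subseteq\mathbb R^n$. Then*

$$
\sup_{S\text{ admissible}} L(S)=\mathbf Ed+M. \tag{4}
$$

*If the set of modes $A$ has probability zero, then $S_t$ is admissible for all sufficiently large $t<M$, and*

$$
\lim_{t\uparrow M}L(S_t)=\mathbf Ed+M. \tag{5}
$$

*That is, the Gini criterion attains its optimal value in the limit by separating $A$ from $\Omega\setminus A$.*

*Proof.* See Appendix A. □

For finite $M$ and $t=M-\varepsilon$, equations (4) and (5) are the two assertions of [6, Proposition 5].

**Flat modes:** The hypothesis $P(A)=0$ is not stated in [3, 6]. It is used implicitly in the limit $b\to\mathbf Ed$, equation (B-9) of [6], and (5) is false without it. Consider the continuous density

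$$
d(x)=\min\left\{\tfrac12,\ \tfrac34-\tfrac{|x|}{2}\right\}\qquad\text{on }\Omega=\left[-\tfrac32,\tfrac32\right].
$$

Here $M=\frac12$, $A=[-\frac12,\frac12]$ and $P(A)=\frac12$. The integrals of $d^2$ over $A$ and its complement are $\frac14$ and $\frac16$. Therefore

$$
\lim_{t\uparrow M}L(S_t)=L(A)=\tfrac12+\tfrac13=\tfrac{10}{12},
\qquad\text{whereas}\qquad \mathbf Ed+M=\tfrac{11}{12}.
$$

Section 3 shows that (5) fails for *every* density with $P(A)>0$. Thus Theorem 1 covers all cases in which the original statement is true. The bias itself persists for flat modes: (4) still holds, and by (3) the optimum is approached by small subsets of $A$.

## 3. Generalization to Multi-label Problems

Consider a measurable partition of $\Omega$ into $K\ge2$ clusters $S^1,\dots,S^K$ with weights $w_k:=P(S^k)>0$. Its Gini criterion is $1-L$, where

$$
L:=\sum_{k=1}^K w_k\int d_{S^k}^2 .
$$

Marin et al. [3] remark that the bias carries over to this setting by considering pairs of clusters in an optimal solution. The $K$-cluster form of (3) gives the optimal value directly, without assuming that an optimal partition exists. It also describes all partitions that come close to this value.

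**Theorem 2. (Multi-label Gini Bias)** *For any density, the supremum of $L$ over such partitions is $\mathbf Ed+(K-1)M$.*

*Suppose also that $M<\infty$ and $P(A)<1$. Given a partition, let $S^K$ be a cluster of largest weight, and let $\Delta:=\mathbf Ed+(K-1)M-L$ be its optimality gap. Then $M>\mathbf Ed$ and*

$$
\sum_{k<K}w_k\le\frac{\Delta}{M-\mathbf Ed}. \tag{6}
$$

*Moreover, for every $k<K$ and $\varepsilon>0$,*

$$
P\big(d\le M-\varepsilon\ \big|\ S^k\big)\le\frac{2\Delta}{\varepsilon}. \tag{7}
$$

*Proof.* See Appendix B. □

**Nearly optimal partitions:** Theorem 1 shows that mode isolation is one way to approach the optimum. By (6) and (7), it is the only way for bounded non-uniform densities. As $\Delta\to0$, one cluster takes almost all the probability, and each of the others concentrates where $d$ is close to $M$. Inequality (6) also forces $\Delta>0$, so the optimum has to be understood as a limit.

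**Necessity of $P(A)=0$:** Suppose $0<P(A)<1$. Then $M$ is finite and $P(S_t)\to P(A)$ as $t\uparrow M$. The weights of both $S_t$ and its complement stay away from zero. By (6) with $K=2$, so does the gap $\Delta$, and (5) fails. If $P(A)=1$, then no $S_t$ is admissible.

## APPENDIX A (proof of Theorem 1)

For an admissible set $S$ of weight $w$, let

$$
a:=\frac1w\int_S d^2,\qquad b:=\frac1{1-w}\int_{\bar S}d^2 .
$$

These are the averages of $d$ over $S$ and $\bar S$ with respect to $P$, so they lie in $[0,M]$. By definition, $L(S)=a+b$ and $\mathbf Ed=wa+(1-w)b$. Hence

$$
L(S)=\mathbf Ed+(1-w)\,a+w\,b .
$$

All terms are non-negative, so this holds even if some are infinite.

Since $a,b\le M$, the identity gives $L(S)\le\mathbf Ed+M$ for every admissible $S$. If $S\subseteq S_t$, then $a\ge t$ and $b\ge0$, so

$$
\mathbf Ed+(1-w)\,t\ \le\ L(S)\ \le\ \mathbf Ed+M. \tag{A-1}
$$

It remains to let $w\to0$ and $t\uparrow M$ in (A-1).

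For (4), take $S=S_t\cap\{x_1\le r\}$. Hyperplanes have probability zero, so the weight of this set varies continuously with $r$ between $0$ and $P(S_t)>0$. For each $t$ it can therefore be made positive and arbitrarily small.

For (5), take $S=S_t$. Its weight is positive and decreases to $P(d\ge M)=P(A)=0$ as $t\uparrow M$. □

## APPENDIX B (proof of Theorem 2)

Let $a_k:=\frac1{w_k}\int_{S^k}d^2\in[0,M]$. From $L=\sum_k a_k$ and $\mathbf Ed=\sum_k w_ka_k$ we get

$$
L=\mathbf Ed+\sum_{k=1}^K(1-w_k)\,a_k . \tag{B-1}
$$

The coefficients $1-w_k$ are positive and sum to $K-1$, so $L\le\mathbf Ed+(K-1)M$.

For the reverse bound, fix $0<t<M$ and $0<\eta<1$. Cutting by parallel hyperplanes as in Appendix A, choose disjoint sets $S^1,\dots,S^{K-1}\subseteq S_t$ with positive weights of total at most $\eta$. Let $S^K$ be the rest of $\Omega$. Then (B-1) gives $L\ge\mathbf Ed+(K-1-\eta)\,t$. Letting $\eta\to0$ and $t\uparrow M$ proves the formula for the supremum.

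Now assume $M<\infty$ and $P(A)<1$. The function $M-d$ is non-negative almost everywhere and positive with positive probability, so $M>\mathbf Ed$. Let $g_k:=M-a_k\ge0$ be its average over $S^k$. Then

$$
\Delta=\sum_k(1-w_k)\,g_k,\qquad M-\mathbf Ed=\sum_k w_k\,g_k , \tag{B-2}
$$

where the first equality is (B-1). Since $w_K$ is the largest weight,

$$
\Delta\ \ge\ (1-w_K)\sum_k g_k\ \ge\ (1-w_K)(M-\mathbf Ed),
$$

which is (6).

For $k<K$ we have $w_k\le\frac12$, so (B-2) gives $g_k\le2\Delta$. Markov's inequality, $\Pr(Z\ge\varepsilon)\le \mathbf EZ/\varepsilon$ for $Z\ge0$ (see, e.g., [4]), applied to $Z=M-d$ conditioned on $S^k$ now yields (7). □
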